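\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Distributed Server Allocation with Doubled Capacity\\ Meets Whittle's Bound in Markovian Content Delivery Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a content delivery cluster with resource pooling, Poisson requests and exponential file sizes of a common mean. The holding costs are non-decreasing and unbounded, and the cluster is assumed to be stabilizable at finite cost. We prove indexability jointly in the Lagrange multipliers of all the servers. We then show that, for every file placement, there is a distributed index policy which, on servers of twice the capacity, costs no more than Whittle's lower bound for the original cluster. No policy has this guarantee with a factor smaller than two.
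\end{abstract}

\section{Introduction}

A Content Delivery Network (CDN) keeps copies of popular files in server clusters near its users. Within a cluster each file is stored on several servers. Under \emph{resource pooling}, these servers can transmit different chunks of one requested file at the same time \cite{SV15}. Each server must then decide how to divide its capacity among the files it stores. When waiting requests incur holding costs, this is a Markov decision process whose state space is exponential in the number of files.

Pattathil, Borkar and Kasbekar \cite{PBK} applied Whittle's relaxation \cite{Whittle} to this problem. It gives one control problem for each file, with one Lagrange multiplier, or price, for each server that stores the file. Their main theorem states that, for strictly convex increasing costs, this problem is indexable in the price of one server when all the other servers are held at full rate. They note that convexity suffices. The resulting policy is a heuristic, and its performance is assessed by simulation.

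In this paper we remove these restrictions and obtain an index policy with a sharp guarantee. Throughout, requests are Poisson, sizes are exponential with mean one, and costs are non-decreasing and unbounded. The Stability Assumption of Section~\ref{sec:model} is in force. Let $\mu$ be the vector of server capacities and $J^*(\mu)$ the optimal average cost. Let $W\le J^*(\mu)$ be the value of Whittle's relaxation. Our results hold for all numbers of files and servers and for every placement.
\begin{enumerate}
\item \emph{Joint indexability} (Theorem~\ref{thm:index}). Let all servers be controlled, at arbitrary prices. The passive set of a server grows with its own price and shrinks with every other price. The theorem of \cite{PBK} is the case of convex costs with the other prices equal to zero.

\item \emph{Doubled capacity meets the bound} (Theorem~\ref{thm:main}, the main result). There are prices for which a distributed index policy, run with capacities $2\mu$, has average cost at most $W$. It therefore does at least as well as the optimal centralized policy with capacities $\mu$.

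\item \emph{Less extra capacity} (Corollary~\ref{cor:split}). Let $n$ be a positive integer. If the costs are convex and satisfy $f(nk)\le n^qf(k)$, then capacities $(1+1/n)\mu$ give cost at most $n^qW$. Under an explicit load condition, the same bound holds with no extra capacity.

\item \emph{Sharpness} (Theorem~\ref{thm:sharp}). In a comparison with $W$, no policy can improve the factor $2$ in item 2, or the factor $n$ in item 3 for linear costs.
\end{enumerate}
The prices in items 2 and 3 come from a fixed point theorem, and we do not give an efficient algorithm for finding them. With capacities $6\mu$ this step can be avoided: the solution of the relaxation itself yields a policy of cost at most $W$ (Theorem~\ref{thm:six}).

We next discuss earlier work. In \cite{LAV}, Whittle indices are derived for birth and death processes with two actions. In \cite{GHK,NM}, indexability is extended to several activity levels of one resource, which has one price. In \cite{Zou}, each of several wireless channels has its own price, and `partial indexability' is introduced for an age of information problem. The own-price part of Theorem~\ref{thm:index} is a property of that kind. Monotone optimal service rates for a single queue with non-convex costs go back to \cite{SW,GH}. Lemmas~\ref{lem:inc} and~\ref{lem:ver} are versions of those results, and we use the difference equation and the truncation idea of \cite{GH}.

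In \cite{WW,Verloop,FMT}, index and priority policies are shown to approach the relaxed bound as the system is scaled up, under further conditions such as a global attractor for the fluid limit. These results do not bound the loss in a given finite cluster.

In \cite{Gardner,BC}, pooled servers that work in arrival order are shown to have a product form stationary law. The latter article identifies this system as an order independent queue \cite{BKK,Krz} and relates it to balanced fairness. Performance formulas, monotonicity properties and extensions appear in \cite{SV15,SV16,BCM,CDG}. Our policy is also an order independent queue, and we take its product form from this literature.

The comparison of a policy with an optimum that has slower servers is due to \cite{KP}. In \cite{RT}, doubling capacities is shown to compensate for selfish routing with $M/M/1$ delays. In \cite{IKM,MP}, faster servers give constant competitive ratios for weighted flow time under adversarial arrivals. In particular, \cite{MP} obtains the ratio $O(1/\varepsilon^2)$ at speed $1+\varepsilon$ for a class of rate regions that includes ours. Those results allow more general input than we do, but their objective corresponds to linear holding costs and their benchmark is the offline optimum.

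We know of no earlier result in which a constant increase of capacity closes the gap to Whittle's bound for all placements and general holding costs. The main new tool is Lemma~\ref{lem:key}. It shows that, under our policy, a file receives from its cheapest active servers at least their average idle capacity, \emph{even after conditioning on the length of its own queue}.

Section~\ref{sec:model} sets up the model and its relaxation. Section~\ref{sec:struct} studies the value function of a single file. Section~\ref{sec:index} proves joint indexability and defines the policy, whose performance is analyzed in Section~\ref{sec:perf}. Section~\ref{sec:conc} lists open questions.

We end the introduction by recalling Whittle's method and explaining the factor two. The relaxation imposes each capacity constraint only on time averages. Lagrange multipliers then separate the files, and each file behaves as if it could rent server $j$ at rate $\mu_j$ whenever it wished. Indexability means that the set of states in which it declines to rent grows with the price. The number $\mu_j$ thus plays two roles: it bounds the average load of server $j$, and it is the rate available on demand. We provide one copy of $\mu_j$ for each role. Prices keep the average load at most $\mu_j$, and Lemma~\ref{lem:key} turns the remaining idle capacity into service on demand.

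\section{Model and problem formulation}\label{sec:model}

We use the model of \cite{PBK}. There is a finite set $F$ of files and a finite set $S$ of servers. File $i$ is stored on the servers in $S_i\ne\emptyset$, and server $j$ stores the files in $F_j\neq\emptyset$. Requests for file $i$ form a Poisson process of rate $\Lambda_i>0$. Their sizes are exponential with mean one, and all arrival processes and sizes are independent. We write $\mu(B)=\sum_{j\in B}\mu_j$, and similarly for other vectors.

Let $X_i(t)$ be the number of requests for file $i$ present at time $t$. Server $j\in S_i$ transmits file $i$ at a rate $\xi_{ij}(t)\ge0$, which is zero when $X_i(t)=0$. Thus $X_i$ decreases by one at rate $\sum_j\xi_{ij}(t)$. A policy is admissible for capacities $\mu\in(0,\infty)^S$ if it is non-anticipative and
\[
\sum_{i\in F_j}\xi_{ij}(t)\le\mu_j\qquad\text{for all }j,t .
\]
The holding cost $f_i:\{0,1,\dots\}\to[0,\infty)$ is non-decreasing and unbounded, with $f_i(0)=0$. It need not be convex. The cost of a policy is
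\[
J=\limsup_{T\to\infty}\frac1T\int_0^T\E\sum_if_i(X_i(t))\,dt ,
\]
and $J^*(\mu)$ is the infimum of $J$ over admissible policies.

\medskip
\noindent\textbf{Stability Assumption:} For every non-empty $A\subseteq F$ and every $i\in F$,
\[
\Lambda(A)<\mu\Big(\bigcup_{l\in A}S_l\Big),\qquad
\sum_{k}f_i(k)\Big(\frac{\Lambda_i}{\mu(S_i)}\Big)^k<\infty .
\]
The first condition is the usual one for stabilizability. The second says that file $i$ would have finite cost if it had its servers to itself.

\medskip
We state the relaxation in terms of occupation measures. A \emph{profile} of file $i$ consists of a probability distribution $\pi$ on $\{0,1,\dots\}$ and numbers $z_j(k)\ge0$, for $j\in S_i$ and $k\ge1$, such that
\begin{equation}\label{eq:bal}
\Lambda_i\pi(k-1)=\sum_{j\in S_i}z_j(k),\qquad k\ge1 .
\end{equation}
Its cost is $C_i=\sum_kf_i(k)\pi(k)$ and its load on server $j$ is $y_{ij}=\sum_kz_j(k)$. By \eqref{eq:bal}, $\sum_jy_{ij}=\Lambda_i$. In a stationary system, $\pi(k)=\Pb(X_i=k)$ and $z_j(k)=\E[\xi_{ij};X_i=k]$ form a profile, since \eqref{eq:bal} equates the rates of crossing between $k-1$ and $k$.

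Let $\sigma,\kappa\in(0,\infty)^S$. A profile is \emph{$\sigma$-bounded} if $z_j(k)\le\sigma_j\pi(k)$ for all $j,k$. Define
\[
W(\sigma,\kappa)=\inf\Big\{\sum_iC_i:\ \text{each file has a $\sigma$-bounded profile},\ \sum_{i\in F_j}y_{ij}\le\kappa_j\ \ \forall j\Big\}.
\]
Here $\sigma$ is the rate available on demand and $\kappa$ is the bound on average load. Whittle's bound is $W=W(\mu,\mu)$. We call $(\sigma,\kappa)$ \emph{strictly feasible} if there are $\sigma$-bounded profiles of finite cost with $\sum_iy_{ij}<\kappa_j$ for all $j$.

\begin{lemma}\label{lem:relax}
The pair $(\mu,\mu)$ is strictly feasible, and $W\le J^*(\mu)$.
\end{lemma}
\begin{proof}
By the Stability Assumption and the max-flow min-cut theorem, there are $\eta>0$ and $\bar y_{ij}\ge0$ with $\sum_{j\in S_i}\bar y_{ij}=\Lambda_i$ and $(1+\eta)\sum_i\bar y_{ij}\le\mu_j$. Let server $j$ serve file $i$ at rate $(1+\eta)\bar y_{ij}$ in states $1,\dots,n$ and at rate $\mu_j$ above $n$. The stationary profile of this birth and death chain is $\mu$-bounded and has finite cost. Its loads tend to $\bar y_{ij}$ as $n\to\infty$. This proves strict feasibility.

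Now take an admissible policy of finite cost $J$. Along some sequence $T\to\infty$, the averages over $[0,T]$ of $\Pb(X_i(t)=k)$ and $\E[\xi_{ij}(t);X_i(t)=k]$ converge for all $i,j,k$. The first limits form probability distributions, because $J<\infty$ and $f_i(k)\to\infty$. The numbers of jumps $k-1\to k$ and $k\to k-1$ differ by at most one, which gives \eqref{eq:bal}. The limiting profiles are $\mu$-bounded. By Fatou's lemma, their total load on $j$ is at most $\mu_j$ and their total cost is at most $J$.
\end{proof}

Fix a strictly feasible pair $(\sigma,\kappa)$ and a file $i$. We drop the subscript $i$ while we deal with one file, and put $R=\sigma(S_i)$. A $\sigma$-bounded profile satisfies $\Lambda\pi(k-1)\le R\pi(k)$. Hence $\Lambda<R$, since $\pi$ cannot be non-decreasing. Summing the same inequality over tails gives
\begin{equation}\label{eq:tail}
\sum_{l\ge k}\pi(l)\ge(\Lambda/R)^k .
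\end{equation}
Equality holds when every server works at full rate in every state $k\ge1$. That profile therefore has the least cost, and strict feasibility implies $\sum_kf(k)(\Lambda/R)^k<\infty$.

For prices $p\in\mathbb R^{S_i}$, the decoupled problem is
\[
\beta(p)=\inf\Big\{C+\sum_jp_jy_j:\ (\pi,z)\text{ is a $\sigma$-bounded profile}\Big\}.
\]
Since $y\ge0$ and $\sum_jy_j=\Lambda$, the function $\beta$ is finite, Lipschitz and non-decreasing, and $\beta(p+t\one)=\beta(p)+\Lambda t$. Here $\one$ is the vector of ones. In terms of the increments $\Delta(k)=V(k)-V(k-1)$ of the value function, the dynamic programming equation is
\[
\beta=f(k)+\Lambda\Delta(k+1)+\min_{0\le\xi_j\le\sigma_j}\sum_j\xi_j\big(p_j-\Delta(k)\big),
\]
with the last term absent at $k=0$. Put $H(d)=\sum_j\sigma_j(d-p_j)^+$. We \emph{define} $\Delta(k)=\Delta(k;p)$ by
\begin{equation}\label{eq:dp}
\Delta(0)=\min_jp_j,\qquad \Lambda\Delta(k+1)=\beta(p)-f(k)+H(\Delta(k)),\quad k\ge0 .
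\end{equation}
As $H(\Delta(0))=0$, this solves the dynamic programming equation. Each $\Delta(k;p)$ is continuous in $p$, and
\begin{equation}\label{eq:shift}
\Delta(k;p+t\one)=\Delta(k;p)+t .
\end{equation}

\section{Structural Properties of the Value Function}\label{sec:struct}

The first lemma shows that $V$ is strictly convex even when $f$ is not convex.

\begin{lemma}\label{lem:inc}
The sequence $\Delta(0),\Delta(1),\dots$ is strictly increasing and unbounded.
\end{lemma}
\begin{proof}
Suppose that $\Delta(m+1)\le\Delta(m)$ for some $m\ge0$. Put $D(k)=\Delta(\min(k,m))$ and
\[
\epsilon(k)=f(k)-\beta+\Lambda D(k+1)-H(D(k)).
\]
By \eqref{eq:dp}, $\epsilon(k)=0$ for $k<m$, and $\epsilon(k)\ge f(k)-f(m)$ for $k\ge m$. Take a $\sigma$-bounded profile of finite cost. It satisfies $\sum_jz_j(k)(D(k)-p_j)\le\pi(k)H(D(k))$. Since $D$ is bounded, \eqref{eq:bal} gives
\[
\sum_k\pi(k)\epsilon(k)=C-\beta+\sum_{k\ge1}\Big[\sum_jz_j(k)D(k)-\pi(k)H(D(k))\Big]\le C+p\cdot y-\beta .
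\]
Choose $m'$ with $f(m')>f(m)$. By \eqref{eq:tail}, the left side is at least $(f(m')-f(m))(\Lambda/R)^{m'}$. This positive number does not depend on the profile, which contradicts the definition of $\beta$. Finally, if $\Delta$ were bounded, \eqref{eq:dp} would make $f$ bounded.
\end{proof}

To deal with ties we allow real thresholds. For $\theta\ge1$ let
\[
u_\theta(k)=\min\{1,(k+1-\theta)^+\}.
\]
The \emph{threshold chain} with thresholds $(\theta_j)$ is the birth and death chain in which server $j$ works at rate $\sigma_ju_{\theta_j}(k)$ in state $k$. Let $\Theta_j(p)$ be the set of $\theta\ge1$ such that
\begin{equation}\label{eq:Theta}
u_\theta(k)\,(\Delta(k)-p_j)=(\Delta(k)-p_j)^+\qquad\text{for all }k\ge1 .
\end{equation}
This condition is closed in $(p,\theta)$. By Lemma~\ref{lem:inc}, $\Theta_j(p)=[\theta_j^-,\theta_j^+]$, where
\[
\theta_j^-=\min\{k\ge1:\Delta(k)\ge p_j\},\qquad\theta_j^+=\min\{k\ge1:\Delta(k)>p_j\}.
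\]
We record two consequences, the first of which uses $\Delta(1)>\Delta(0)$:
\begin{equation}\label{eq:order}
p_j=\min_lp_l\ \Longrightarrow\ \Theta_j(p)=\{1\},\qquad\qquad
p_j<p_l\ \Longrightarrow\ \theta_j^+\le\theta_l^- .
\end{equation}

\begin{lemma}\label{lem:ver}
(a) Suppose that a profile, not necessarily $\sigma$-bounded, satisfies
\begin{equation}\label{eq:ver}
\sum_jz_j(k)(\Delta(k)-p_j)\ge\pi(k)H(\Delta(k))\qquad\text{for all }k\ge1 .
\end{equation}
Then $C+p\cdot y\le\beta(p)$.

(b) Every threshold chain with $\theta_j\in\Theta_j(p)$ for all $j$ attains $\beta(p)$. Moreover, $(\Lambda/R)^k\Delta(k)\to0$.
\end{lemma}
\begin{proof}
Multiply the recursion in \eqref{eq:dp} by $\pi(k)$, sum over $0\le k\le n$, and use \eqref{eq:bal}. This gives
\begin{align*}
&\sum_{k=0}^n\pi(k)(f(k)-\beta)+\sum_{k=1}^n\sum_jp_jz_j(k)+\Lambda\pi(n)\Delta(n+1)\\
&\qquad\qquad=\sum_{k=1}^n\Big[\pi(k)H(\Delta(k))-\sum_jz_j(k)(\Delta(k)-p_j)\Big]\le0 .
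\end{align*}
The term $\Lambda\pi(n)\Delta(n+1)$ is non-negative for large $n$. Letting $n\to\infty$ proves (a).

In (b), the death rate is positive for $k\ge1$ by \eqref{eq:order}, and it equals $R$ for large $k$. So the chain is positive recurrent, and $\pi(k)$ is eventually a positive multiple of $(\Lambda/R)^k$. Its profile is $\sigma$-bounded and satisfies \eqref{eq:ver}, by \eqref{eq:Theta}. Hence $C+p\cdot y=\beta$. The display above then forces $\pi(n)\Delta(n+1)\to0$.
\end{proof}

\begin{lemma}\label{lem:mono}
If $p\le p'$ coordinatewise, then $\Delta(k;p)\le\Delta(k;p')$ for all $k$.
\end{lemma}
\begin{proof}
Use primes for the quantities at $p'$. Put $d_k=\Delta'(k)-\Delta(k)$ and
\[
c_k=\beta'-\beta+H'(\Delta(k))-H(\Delta(k)).
\]
The function $H'-H$ is non-increasing, so $c_k$ is non-increasing in $k$ by Lemma~\ref{lem:inc}. By \eqref{eq:dp},
\[
\Lambda d_{k+1}=c_k+\big[H'(\Delta(k)+d_k)-H'(\Delta(k))\big].
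\]
We have $d_0\ge0$. Suppose that $m$ is the first index with $d_m<0$. The bracket is non-negative at $k=m-1$, so $c_{m-1}<0$. Then $c_k<0$ for all $k\ge m$, and by induction $d_k<0$ for all $k\ge m$. For large $k$ the bracket equals $Rd_k$, so $|d_{k+1}|\ge(R/\Lambda)|d_k|>0$. This contradicts $(\Lambda/R)^kd_k\to0$, which holds by Lemma~\ref{lem:ver}(b).
\end{proof}

\section{Joint Indexability}\label{sec:index}

The \emph{passive set} of server $j$ consists of the states in which $\xi_j=0$ is a minimizing choice in the dynamic programming equation:
\[
\mathcal P_j(p)=\{k\ge1:\Delta(k;p)\le p_j\}=\{1,\dots,\theta_j^+-1\}.
\]

\begin{theorem}\label{thm:index}
Let $(\sigma,\kappa)$ be strictly feasible, for instance $\sigma=\kappa=\mu$. For every file $i$ and server $j\in S_i$, the following hold on all of $\mathbb R^{S_i}$.
\begin{enumerate}
\item[(a)] $\mathcal P_j(p)$ is non-decreasing in $p_j$ and non-increasing in $p_l$ for every $l\ne j$.
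\item[(b)] $\mathcal P_j(p)$ is empty when $p_j$ is the smallest price. If $|S_i|\ge2$, it increases to $\{1,2,\dots\}$ as $p_j\uparrow\infty$ with the other prices fixed.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mono} and \eqref{eq:shift}, raising one price by $t$ raises each $\Delta(k)$ by an amount in $[0,t]$. This proves (a). The first claim of (b) follows from \eqref{eq:order}.

For the second, fix $k\ge1$ and suppose that $\Delta(k)>\max_lp_l$. Put $g_m=\Delta(m+1)-\Delta(m)$. By \eqref{eq:dp},
\[
H(\Delta(m+1))-H(\Delta(m))=\Lambda g_{m+1}+f(m+1)-f(m).
\]
For $m\ge k$ the left side is $Rg_m$. Iterating and using Lemma~\ref{lem:ver}(b), we get
\[
g_k=\frac1R\sum_{m\ge k}(\Lambda/R)^{m-k}\big(f(m+1)-f(m)\big),
\]
which does not depend on $p$. For $m<k$ the left side is at least $g_m\min_l\sigma_l$. Backward induction now bounds $g_0+\dots+g_{k-1}=\Delta(k)-\min_lp_l$ by a constant independent of $p$. Consequently $\Delta(k)\le p_j$ whenever $p_j$ is the largest price and exceeds the smallest by more than this constant.
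\end{proof}

Take $\sigma=\mu$, $p_l=0$ for $l\neq j$, and $p_j\ge0$. By \eqref{eq:order}, the other servers then work at full rate. This is the problem of \cite{PBK}, with their parameter $\lambda$ equal to $-\mu_jp_j$.

\subsection{Proposed Policy}\label{sec:policy}

The policy takes as input capacities $\nu_j$ and thresholds $\theta_{ij}\ge1$ with $\min_{j\in S_i}\theta_{ij}=1$ for every $i$. For integer thresholds it is as follows.

\medskip
\emph{The index of file $i$ at server $j$ is the age of its $\theta_{ij}$-th oldest request, or zero if it has fewer than $\theta_{ij}$ requests. Each server works at full rate on the request that gives the largest positive index. It idles if all its indices are zero.}
\medskip

For real thresholds we cut each server into \emph{slices}. Write $u_{ij}=u_{\theta_{ij}}$. Let $T_{ij}$ be independent integer random variables with $\Pb(T_{ij}\le k)=u_{ij}(k)$, so that $T_{ij}$ is $\theta_{ij}$ rounded up or down. Each possible value $(t_i)_{i\in F_j}$ of $(T_{ij})_{i\in F_j}$ defines a slice $e$ of server $j$. Its capacity $\nu_e$ is $\nu_j$ times the probability of that value. Its thresholds are $t_{ie}=t_i$ for $i\in F_j$ and $t_{ie}=\infty$ otherwise. Every slice follows the rule above. We call this the \emph{threshold-age policy}.

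The slices need not be listed. Server $j$ can scan the requests for its own files, oldest first, and give each request the increase that it causes in
\[
\nu_j\Big[1-\prod_{i\in F_j}\big(1-u_{ij}(x_i)\big)\Big],
\]
where $x_i$ counts the scanned requests for file $i$. A server thus needs only its own thresholds and the arrival order of the pending requests for its own files. In this sense the policy is distributed. Unlike the policy of \cite{PBK}, it is not a function of the queue lengths alone.

\section{Performance of the Proposed Policy}\label{sec:perf}

\subsection{The stationary distribution}

Consider any finite family of slices that follow the above rule, with capacities $\nu_e>0$ and thresholds $t_{ie}\in\{1,2,\dots,\infty\}$. Assume that each file has threshold $1$ on some slice. Put
\[
\gamma(x)=\sum_e\nu_e\,1\{x_i\ge t_{ie}\text{ for some }i\}.
\]
Then $\gamma$ is non-decreasing, $\gamma(0)=0$, and $\gamma(x)>0$ for $x\neq0$. Let $c=(c_1,\dots,c_n)$ list the files of the pending requests, oldest first, and let $x^m$ be the vector of counts in $(c_1,\dots,c_m)$. The $m$-th request is served at rate $\gamma(x^m)-\gamma(x^{m-1})$.

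A queue with Poisson arrivals and departure rates of this form is called \emph{order independent}. By \cite{BKK}, or \cite[Theorem 2.2]{Krz}, the Markov chain $c$ has the invariant measure
\begin{equation}\label{eq:oi}
w(c)=\prod_{m=1}^n\frac{\Lambda_{c_m}}{\gamma(x^m)} .
\end{equation}
The chain is irreducible and has bounded rates. We call the system \emph{stable} if $w$ has finite mass. It is then positive recurrent, and its average cost equals its stationary expected cost.

We rewrite \eqref{eq:oi} using auxiliary marks. Given $c$, attach marks $b_1>\dots>b_n>b_{n+1}=0$ to the requests, where the gaps $b_m-b_{m+1}$ are independent and exponential with rates $\gamma(x^m)$. Let $a_{ik}$ be the $k$-th largest mark of file $i$. Set $a_{ik}=0$ if there is no such mark, and $a_{i\infty}=0$. Slice $e$ is counted in $\gamma(x^m)$ exactly when $b_m\le\max_ia_{i,t_{ie}}$. Hence
\[
\sum_m\gamma(x^m)(b_m-b_{m+1})=\sum_e\nu_e\max_ia_{i,t_{ie}}=:U(a).
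\]
The joint weight of $(c,b)$ is therefore $e^{-U(a)}\prod_m\Lambda_{c_m}db_m$. The marks of the individual files determine $(c,b)$. So this weight is $e^{-U}$ times a product over files, in which a decreasing sequence of $k$ marks of file $i$ has weight $\Lambda_i^k\,da_{i1}\cdots da_{ik}$.

Let $K$ be an integer at least as large as every finite threshold. The marks after the $K$-th do not enter $U$. Integrating them out gives the factor $\sum_{r\ge0}(\Lambda_ia_{iK})^r/r!=e^{\Lambda_ia_{iK}}$. Thus the vectors $a_i=(a_{i1},\dots,a_{iK})\in[0,\infty)^K$ have joint weight
\begin{equation}\label{eq:gibbs}
e^{-U(a)}\prod_iQ_i(da_i),\qquad
Q_i(da_i)=1\{a_{i1}\ge\dots\ge a_{iK}\}\,e^{\Lambda_ia_{iK}}\prod_{k=1}^K\big(\delta_0(da_{ik})+\Lambda_i\,da_{ik}\big),
\end{equation}
where $\delta_0$ is the unit mass at zero. Its total mass is that of $w$.

\begin{lemma}\label{lem:stable}
Let $(\sigma,\kappa)$ be strictly feasible and let $K$ be a positive integer. Suppose that $\nu\ge\kappa+\sigma$, that all $\theta_{ij}\in[1,K]$, and that $\min_j\theta_{ij}=1$ for each $i$. Then the threshold-age policy is stable. On this set of parameters, the stationary loads $L_j(\theta,\nu)=\E\sum_i\xi_{ij}$ are continuous.
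\end{lemma}
\begin{proof}
Write $\E_T$ and $\Pb_T$ for averages over the roundings, and put $M_j(a)=\E_T\max_{i\in F_j}a_{i,T_{ij}}$. Then $U=\sum_j\nu_jM_j$. We have $M_j\ge a_{iK}$ for $i\in F_j$, and $M_j\ge a_{i1}$ if $\theta_{ij}=1$. Feasibility provides loads with $\sum_jy_{ij}=\Lambda_i$ and $\sum_iy_{ij}\le\kappa_j$. Hence
\[
U\ge\sum_j\kappa_jM_j+\sum_j\sigma_jM_j\ge\sum_i\Lambda_ia_{iK}+(\min_j\sigma_j)\max_ia_{i1}.
\]
So the density of \eqref{eq:gibbs} with respect to $\prod_{i,k}(\delta_0+\Lambda_ida_{ik})$ is at most $\exp(-(\min_j\sigma_j)\max_{i,k}a_{ik})$. This bound is integrable and does not depend on $(\theta,\nu)$. Stability follows.

The load $L_j$ is the stationary mean of $\nu_j\Pb_T(\max_{i\in F_j}a_{i,T_{ij}}>0)$. For fixed $a$, both this function and $U$ are continuous in $(\theta,\nu)$. Dominated convergence gives the continuity of $L_j$.
\end{proof}

The next lemma uses the following published result. A function $G\ge0$ on $[0,\infty)^d$ is \emph{log-supermodular} if $G(x\vee x')G(x\wedge x')\ge G(x)G(x')$ for all $x,x'$, where $\vee$ and $\wedge$ act coordinatewise. Integrating out some coordinates of such a function against a product of $\sigma$-finite measures gives a log-supermodular function of the remaining ones. This follows from the four functions theorem of \cite{AD}, in the form given in \cite[Theorem 2.1 and Proposition 3.2]{KR}.

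\begin{lemma}\label{lem:key}
Consider a stable system of slices in its stationary state, and fix a file $i$. Let $s_e$ be $\nu_e$ times the stationary probability that $e$ is idle in the system from which file $i$ is deleted.
\begin{enumerate}
\item[(a)] For every slice, $s_e\ge\nu_e\Pb(e\text{ is idle})$.
\item[(b)] Let $k\ge1$. Let $B$ be a set of slices with $t_{ie}\le k$ for all $e\in B$, and $t_{ie}\le t_{ie'}$ for all $e\in B$, $e'\notin B$. Then
\[
\E\big[\text{rate given to file $i$ by the slices in $B$}\ \big|\ X_i=k\big]\ge\sum_{e\in B}s_e .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $A_e=\max_{l\ne i}a_{l,t_{le}}$, where an empty maximum is zero. For a vector $h\ge0$ indexed by the slices, let
\[
Z(h)=\int\exp\Big(-\sum_e\nu_e\max(h_e,A_e)\Big)\prod_{l\ne i}Q_l(da_l).
\]
The number $Z(0)$ is the $w$-mass of $\{X_i=0\}$, so $0<Z(h)\le Z(0)<\infty$. Let $\Pb_h$ be the probability measure obtained by normalizing the integrand. By \eqref{eq:gibbs}, $\Pb_0$ is the stationary law without file $i$. Given all the marks of file $i$, the conditional law of $(a_l)_{l\ne i}$ is $\Pb_h$ with $h_e=a_{i,t_{ie}}$. Define
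\[
v_e(h)=\nu_e\Pb_h(A_e\le h_e).
\]
Then $v_e(0)=s_e$. By dominated convergence, $-v_e(h)$ is the right derivative of $\log Z$ in $h_e$. We establish two properties of $v$.

\smallskip
\noindent\textbf{Step 1:} \emph{If $h\le h'$ and $h_e=h'_e$, then $v_e(h)\ge v_e(h')$.}

The maximum of any set of coordinates is a submodular function. The set $\{a_{l1}\ge\dots\ge a_{lK}\}$ is closed under $\vee$ and $\wedge$, and $e^{\Lambda_la_{lK}}$ depends on one coordinate. So $Z$ is the integral of a log-supermodular function of $(h,a)$ against a product measure in $a$. Hence $Z$ is log-supermodular. If $\one_e$ is the unit vector at $e$, then for $\delta>0$,
\[
\frac{Z(h+\delta\one_e)}{Z(h)}\le\frac{Z(h'+\delta\one_e)}{Z(h')} .
\]
Take logarithms, divide by $\delta$, and let $\delta\downarrow0$.

\smallskip
\noindent\textbf{Step 2:} \emph{For $h\ge0$ and $t\ge0$, we have $v(h+t\one)=v(h)$ and $\sum_ev_e(h)=\Gamma$, where $\Gamma=\sum_e\nu_e-\sum_{l\ne i}\Lambda_l$.}

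The coordinatewise map $a\mapsto(a-t)^+$ deletes the marks in $(0,t]$ and lowers the others by $t$. The deleted marks of file $l$ have total weight $\sum_r(\Lambda_lt)^r/r!$, so the map carries $Q_l$ to $e^{\Lambda_lt}Q_l$. Also
\[
\max\big(h_e+t,A_e(a)\big)=t+\max\big(h_e,A_e((a-t)^+)\big).
\]
Therefore $Z(h+t\one)=e^{-\Gamma t}Z(h)$. Taking the right logarithmic derivative in $h_e$ gives the first claim. Taking it in $t$ at $0$, under the integral sign, gives the second.

\smallskip
\noindent\textbf{Step 3:} Condition on the marks of file $i$, and put $h_e=a_{i,t_{ie}}$. If $h_e>0$, slice $e$ is not idle. If $h_e=0$, it is idle with conditional probability $v_e(h)/\nu_e$, which is at most $v_e(0)/\nu_e$ by Step 1. This proves (a).

For (b), assume that $X_i=k$ and $B\neq\emptyset$, and put $t=\min_{e\in B}h_e$. The assumptions on $B$ give $t>0$, and $h_e\le t$ for $e\notin B$. A slice $e\in B$ serves file $i$ exactly when $A_e<h_e$. Since $h_e>0$, the event $A_e=h_e$ has probability zero. So the conditional mean rate from $B$ is $\sum_{e\in B}v_e(h)$.

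Let $h'=h\vee t\one$ and $h''=h'-t\one$. Then $h'\ge h$ agrees with $h$ on $B$, and $h''\ge0$ vanishes outside $B$. Using Step 1 for the two inequalities and Step 2 for the equalities,
\[
\sum_{e\in B}v_e(h)\ge\sum_{e\in B}v_e(h')=\sum_{e\in B}v_e(h'')
=\Gamma-\sum_{e\notin B}v_e(h'')\ge\Gamma-\sum_{e\notin B}v_e(0)=\sum_{e\in B}s_e .
\]
Averaging over the marks of file $i$, given $X_i=k$, proves (b).
\end{proof}

\subsection{The main theorem}

Lemma~\ref{lem:key}(b) controls only those sets of slices on which the file has its lowest thresholds. By \eqref{eq:order}, these include the sets formed by its cheapest servers, and that is enough to verify \eqref{eq:ver}. It remains to choose prices that leave enough idle capacity. We do this by a fixed point argument of the kind used for competitive equilibria \cite{ArD}. From now on we restore the file subscript in $\beta_i$, $H_i$, $\Delta_i$ and $\Theta_{ij}$.

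\begin{theorem}\label{thm:main}
Let $(\sigma,\kappa)$ be strictly feasible. There are prices $p\ge0$ and thresholds $\theta_{ij}\in\Theta_{ij}(p)$ for which the threshold-age policy with capacities $\kappa+\sigma$ is stable, has loads $L_j\le\kappa_j$, and has cost $J\le W(\sigma,\kappa)$.

In particular, under the Stability Assumption, there is a threshold-age policy with capacities $2\mu$ whose cost satisfies
\[
J\le W\le J^*(\mu).
\]
\end{theorem}
\begin{proof}
Take $\sigma$-bounded profiles of finite total cost $C^0$ whose total load on each server $j$ is at most $\kappa_j-\delta$, where $\delta>0$. Put $P=1+C^0/\delta$. By Lemma~\ref{lem:inc}, there is an integer $K$ with $\Delta_i(K;0)>P$ for all $i$. By Lemma~\ref{lem:mono}, $\Theta_{ij}(p)\subseteq[1,K]$ for all $p\in[0,P]^S$.

\smallskip
\noindent\textbf{Step 1: a fixed point.} We let the capacities vary as well. Consider the compact convex set of triples $(p,\nu,\theta)$ with
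\[
p_j\in[0,P],\qquad\nu_j\in[\kappa_j+\sigma_j,\ \kappa_j+\sigma_j+\Lambda(F)],\qquad\theta_{ij}\in[1,K].
\]
Put $\tilde\theta_{ij}=\theta_{ij}-\min_{l\in S_i}\theta_{il}+1$ and $L_j=L_j(\tilde\theta,\nu)$. By Lemma~\ref{lem:stable}, these loads are defined and continuous on the whole set. They sum to $\Lambda(F)$. Map $(p,\nu,\theta)$ to the set of all $(p',\nu',\theta')$ with
\[
p'_j\in\operatorname*{arg\,max}_{r\in[0,P]}r\,(L_j-\kappa_j),\qquad
\nu'_j=\sigma_j+\max(\kappa_j,L_j),\qquad
\theta'_{ij}\in\Theta_{ij}(p).
\]
This correspondence maps the set into itself. It has non-empty convex values and a closed graph, so Kakutani's theorem gives a fixed point $(p,\nu,\theta)$. At this point $\tilde\theta=\theta$ by \eqref{eq:order}, and for every $j$,
\begin{equation}\label{eq:fix}
\nu_j-L_j\ge\sigma_j,\qquad p_jL_j\ge p_j\kappa_j,\qquad L_j\le\kappa_j\ \text{ if }p_j<P .
\end{equation}

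\smallskip
\noindent\textbf{Step 2: each file does as well as in its decoupled problem.} Run the policy with parameters $(\theta,\nu)$, and let $(\pi,z)$ be the stationary profile of file $i$. Fix $k\ge1$ and a real $r<\Delta_i(k)$. Let $B$ consist of all slices of the servers $j\in S_i$ with $p_j\le r$.

For $j\in S_i$, the threshold of file $i$ on each slice of $j$ lies in $[\theta_{ij}^-,\theta_{ij}^+]$, since the endpoints are integers. If $p_j\le r$, then $\theta^+_{ij}\le k$. The threshold of file $i$ on servers outside $S_i$ is infinite. Together with \eqref{eq:order}, these facts show that $B$ satisfies the assumptions of Lemma~\ref{lem:key}(b).

The sum of $\nu_e\Pb(e\text{ is idle})$ over the slices of server $j$ is $\nu_j-L_j\ge\sigma_j$. The two parts of Lemma~\ref{lem:key} therefore give
\[
\sum_{j\in S_i:\ p_j\le r}z_j(k)\ge\pi(k)\sum_{j\in S_i:\ p_j\le r}\sigma_j .
\]
Integrating over $r\in(-\infty,\Delta_i(k))$, we obtain
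\[
\sum_{j\in S_i}z_j(k)\,(\Delta_i(k)-p_j)^+\ge\pi(k)H_i(\Delta_i(k)).
\]
If $p_j>\Delta_i(k)$, then $\theta_{ij}^->k$ and so $z_j(k)=0$. We may thus drop the positive part on the left, which gives \eqref{eq:ver}. By Lemma~\ref{lem:ver}(a), $C_i+\sum_jp_jy_{ij}\le\beta_i(p)$.

\smallskip
\noindent\textbf{Step 3: the cost and the capacities.} Sum over the files and use \eqref{eq:fix}. For any $\sigma$-bounded profiles, with total cost $C'$ and total loads $L'_j$, we get
\[
J+p\cdot\kappa\le J+p\cdot L\le\sum_i\beta_i(p)\le C'+p\cdot L' .
\]
Taking the infimum of $C'$ over profiles with $L'\le\kappa$ gives $J\le W(\sigma,\kappa)$. Taking the profiles chosen at the start gives $\delta\sum_jp_j\le C^0$, so every $p_j<P$. By \eqref{eq:fix}, $L_j\le\kappa_j$ for all $j$. The fixed point equation for $\nu$ now gives $\nu=\kappa+\sigma$.

The last assertion is the case $\sigma=\kappa=\mu$, together with Lemma~\ref{lem:relax}.
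\end{proof}

For convex costs of polynomial growth, most of the extra capacity can be traded for a constant factor in the cost.

\begin{corollary}\label{cor:split}
Let $n\ge1$ be an integer and let $q\ge1$. Suppose that each $f_i$ is convex and satisfies $f_i(nk)\le n^qf_i(k)$ for all $k$. Under the Stability Assumption, there is a distributed policy of cost at most $n^qW$ in each of the following cases:
\begin{enumerate}
\item[(a)] the capacities are $(1+1/n)\mu$;
\item[(b)] the capacities are $\mu$, and $\sum_{i\in F_j}\Lambda_i/\mu(S_i)<1-1/n$ for every server $j$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $(\mu,\kappa)$ be strictly feasible. Place each request for file $i$ in one of $n$ subqueues, chosen uniformly and independently. Treat each subqueue as a file with servers $S_i$, arrival rate $\Lambda_i/n$ and cost $k\mapsto f_i(nk)/n$. By convexity,
\[
f_i(x_1+\dots+x_n)\le\frac1n\sum_{l=1}^nf_i(nx_l),
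\]
so the new cost bounds the original one from above.

If $(\pi,z)$ is a $\mu$-bounded profile of file $i$, then $(\pi,z/n)$ is a $(\mu/n)$-bounded profile of each of its subqueues. These $n$ profiles have the same total loads as $(\pi,z)$, and total cost at most $n^qC_i$. Apply Theorem~\ref{thm:main} to the new system with $\sigma=\mu/n$. It gives a policy with capacities $\kappa+\mu/n$ and cost at most $n^qW(\mu,\kappa)$.

For (a), take $\kappa=\mu$. For (b), take $\kappa=(1-1/n)\mu$. The profiles that use every server at full rate in all states $k\ge1$ put the load $\mu_j\sum_{i\in F_j}\Lambda_i/\mu(S_i)<\kappa_j$ on server $j$. By \eqref{eq:tail}, they minimize the cost of each file. So $(\mu,\kappa)$ is strictly feasible and $W(\mu,\kappa)=W$.
\end{proof}

\subsection{Computation of thresholds from the relaxation}

The fixed point above depends on the loads of the coupled system. With more capacity, it is enough to solve the decoupled problem.

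Let $\theta$ be thresholds with $\min_j\theta_{ij}=1$ for each $i$. Let $Y_i$ have the stationary law of the threshold chain with death rates $r_i(k)=\sum_j\mu_ju_{ij}(k)$. Its loads are $y_{ij}=\mu_j\E u_{ij}(Y_i)$. Call $\theta$ \emph{relaxed-feasible} if $\sum_{i\in F_j}\E u_{ij}(Y_i)\le1$ for all $j$.

Given such a $\theta$, run the threshold-age policy with capacities $4\mu$. In addition, for each pair with $y_{ij}>0$, let server $j$ keep a private slice of capacity $2y_{ij}$. This slice has threshold $1$ for file $i$ and $\infty$ for all other files. Server $j$ then needs capacity at most $6\mu_j$.

\begin{theorem}\label{thm:six}
Under the Stability Assumption, $W$ is attained by the threshold chains of some relaxed-feasible $\theta$. For every relaxed-feasible $\theta$, the policy just described is stable and
\begin{equation}\label{eq:dom}
\Pb(X_i\ge k)\le2^{-k}\,\Pb(Y_i\ge k)\qquad\text{for all }i,k .
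\end{equation}
In particular, its cost is at most $W$ when $\theta$ is optimal for the relaxation.
\end{theorem}
\begin{proof}
For the first claim, repeat Steps 1 and 3 of the proof of Theorem~\ref{thm:main} with $\sigma=\kappa=\mu$. Omit $\nu$, and let $L_j=\sum_iy_{ij}$ be the load of the threshold chains at $\tilde\theta$. This load is continuous, because the death rates are positive, continuous in $\tilde\theta$, and equal to $\mu(S_i)>\Lambda_i$ from state $K$ on. Lemma~\ref{lem:ver}(b) replaces Step 2. We obtain chains with $L\le\mu$ and total cost at most $W$.

The private slices of file $i$ have total capacity $2\Lambda_i$. Hence $U\ge2\sum_i\Lambda_ia_{i1}$, and \eqref{eq:gibbs} has finite mass. The same holds if any files are deleted. Keeping the slices fixed, we prove \eqref{eq:dom} for every subsystem with file set $I\subseteq F$, by induction on $|I|$. For $I=\emptyset$ there is nothing to prove.

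Fix $i\in I$ and $k\ge1$. Let $X'$ be the stationary queue length vector for the file set $I\setminus\{i\}$, with $X'_l=0$ for deleted files. Each $u_{lj}$ is non-decreasing and vanishes at $0$. So the induction hypothesis gives $\E u_{lj}(X'_l)\le\frac12\E u_{lj}(Y_l)$.

Apply Lemma~\ref{lem:key}(b) with $B=\{e:t_{ie}\le k\}$. Since the roundings are independent,
\begin{align*}
\E\Big[\sum_j\xi_{ij}\,\Big|\,X_i=k\Big]
&\ge2\Lambda_i+\sum_{j\in S_i}4\mu_ju_{ij}(k)\,\E\prod_{l\in F_j\setminus\{i\}}\big(1-u_{lj}(X'_l)\big)\\
&\ge2\Lambda_i+\sum_{j\in S_i}4\mu_ju_{ij}(k)\Big(1-\frac12\sum_{l\in F_j}\E u_{lj}(Y_l)\Big)
\ \ge\ 2\big(\Lambda_i+r_i(k)\big).
\end{align*}
The rates $r_i$ are non-decreasing, so summing \eqref{eq:bal} over the levels from $k$ on gives
\[
\Lambda_i\Pb(X_i\ge k-1)\ge2\big(\Lambda_i+r_i(k)\big)\Pb(X_i\ge k).
\]
On the other hand, $\Lambda_i\Pb(Y_i=k-1)=r_i(k)\Pb(Y_i=k)\le r_i(k)\Pb(Y_i\ge k)$, so
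\[
\Lambda_i\Pb(Y_i\ge k-1)\le\big(\Lambda_i+r_i(k)\big)\Pb(Y_i\ge k).
\]
Thus the ratio $\Pb(X_i\ge k)/\Pb(Y_i\ge k)$ falls by a factor of at least two at each step. This proves \eqref{eq:dom}. The cost bound follows because each $f_i$ is non-decreasing.
\end{proof}

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
For every $\varepsilon>0$ and every $\alpha<1/\varepsilon$, there is a cluster with linear costs that satisfies the Stability Assumption and has $J^*((1+\varepsilon)\mu)>\alpha W$.
\end{theorem}
\begin{proof}
Let every server store all $N$ files, and let $\mu(S)=1$. Take $\Lambda_i=\rho/N$ with $0<\rho<1$, and $f_i(k)=k$. In the relaxation, every file may use all servers at full rate, since this puts the load $\rho\mu_j$ on server $j$. Hence $W=\rho/(1-\rho/N)$.

Under any admissible policy with capacities $(1+\varepsilon)\mu$, the total number of requests increases at rate $\rho$ and decreases at rate at most $1+\varepsilon$. Comparison with an $M/M/1$ queue gives $J^*((1+\varepsilon)\mu)\ge\rho/(1+\varepsilon-\rho)$. The ratio of this bound to $W$ tends to $1/\varepsilon$ as $\rho\uparrow1$ and $N\to\infty$.
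\end{proof}

Taking $\varepsilon<1$ and $\alpha=1$ shows that $2$ is the smallest capacity factor that always suffices to reach $W$. Taking $\varepsilon=1/n$ and using Corollary~\ref{cor:split}(a), we see that the supremum of $J^*((1+1/n)\mu)/W$ over clusters with linear costs is exactly $n$. Letting $\varepsilon\downarrow0$ shows that $J^*(\mu)/W$ is unbounded. So any uniform comparison with $W$ needs extra capacity or a restriction on the cluster.

\section{Conclusions and Future Work}\label{sec:conc}

In the Markovian resource pooling model, the decoupled problems are indexable jointly in all prices, with no convexity assumption. At suitable prices their thresholds define a distributed policy that meets Whittle's bound with twice the capacity, and this factor is the best possible.

Two questions remain open. The first is whether the prices of Theorem~\ref{thm:main} can be computed efficiently. A natural candidate is the scheme in which a server raises its price when its utilization exceeds one half and lowers it otherwise, but we have not proved that it converges. The second is how close a distributed policy can come to $J^*(\mu)$ at every load with no extra capacity. By Theorem~\ref{thm:sharp}, a constant factor there would need a stronger lower bound than Whittle's.

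\end{document}
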